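# Sharp Stability of Lipschitz Recurrent Units, Without the Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lipschitz recurrent unit of Erichson et al. (2021) evolves by $\dot h=Ah+\sigma(Wh+Ux+b)$. Their main theorem asserts global exponential stability under either a gain condition or, for monotone $\sigma$, two definiteness conditions. We show that the second assertion fails for three tanh neurons, and we prove a sharp replacement. Stability holds when the sector angles of $-W$ and $W^TA$ sum to less than $\pi/2$, and it can fail for every larger sum. Our theorem allows non-diagonal, non-symmetric $A$ and every monotone activation, including discontinuous ones. Neither its rate nor its constant depends on the activation, and it also bounds the response to time-varying inputs. The rate is half the leak rate, which we prove optimal. The constant is exponential in the width, which we prove unavoidable.

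## 1 Introduction

A recurrent neural network (RNN) summarizes a sequence in a hidden state, and is reliable only if this state responds in a controlled way to its initial value and its input. For continuous-time networks, this is a question about the stability of a differential equation. Erichson et al. (2021) studied the unit

$$\dot h=Ah+\sigma(Wh+Ux+b),\tag{1}$$

with hidden state $h\in\mathbb R^N$, input $x$, and two dense hidden-to-hidden matrices $A$ and $W$.

Write $X^{\rm sym}=\frac12(X+X^T)$ and $X^{\rm skew}=\frac12(X-X^T)$. Their Theorem 1 assumes that $\sigma$ is $M$-Lipschitz, $A^{\rm sym}\prec0$, and $W$ is nonsingular. It asserts that an equilibrium of (1) is globally exponentially stable in each of two cases:

- **(a)** $M\|W\|<\sigma_{\min}(A^{\rm sym})$;
- **(b)** $\sigma$ is nondecreasing, $W^{\rm sym}\prec0$, and $(W^TA)^{\rm sym}\succ0$.

Case (a) is a small-gain condition, and it is correct. Case (b) is the more ambitious one, because it permits arbitrarily strong feedback. As stated, it is false. In this work, we determine the correct hypothesis and prove a considerably stronger conclusion under it.

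Our contributions are the following.

- In Section 3, we prove *global exponential stability uniformly over all monotone activations* under an angle condition on $A$ and $W$ (Theorem 1). We do not assume that $\sigma$ is continuous, that $A^{\rm sym}\prec0$, or that an equilibrium exists. The same uniform estimate is obtained for firing-rate and Hopfield networks.
- In Section 4, we show that the *angle threshold is exact*, already for tanh (Theorem 2). If the angles are left unrestricted in (b), a gain bound is needed, and the exact bound is twice the one in (a) (Proposition 1).
- In Section 5, we show that the *rate is optimal* and that the constant *must grow exponentially with the width* (Theorem 3).

## 2 Related Work

**Diagonal stability.** Hopfield networks with diagonally stable weights are globally stable (Forti & Tesi, 1995). This was extended to exponential convergence (Liang & Wang, 2001) and to discontinuous activations (Forti & Nistri, 2003). These Lyapunov arguments use an integral of the activation, so their estimates depend on the activation.

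The closest result to ours is the recent theorem of Retnaraj et al. (2026) for firing-rate networks, that is, for (1) with $A=-D$ diagonal. If $W-D$ is diagonally stable with margin $\mu$, they obtain global exponential stability at rate $\min\{\mu,d_{\min}/2\}$, uniformly over monotone *1-Lipschitz* activations. For a fixed slope bound, their hypothesis is weaker than case (ii) of our theorem. However, it requires diagonal $A$, and their constant diverges with the slope bound. Our proof of case (ii) adapts their Fenchel–Young Lyapunov function. Theorem 3 shows that the factor $1/2$ in their rate cannot be improved.

**Contraction.** Davydov et al. (2025) and Gokhale et al. (2026) give sharp conditions for contraction in a fixed norm. Contraction controls pairs of trajectories under arbitrary inputs, but it is more restrictive. It can fail even when $A=-I$ and $W-I$ is diagonally stable (Gokhale et al., 2026, Proposition 9).

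**Multipliers and phase.** Sector angles of matrices underlie the small phase theorems of Chen et al. (2020). Pairing a monotone nonlinearity with a filter of nearly constant phase is the idea behind the off-axis circle criterion (Cho & Narendra, 1968), which belongs to the multiplier theory of Zames & Falb (1968). Our proof of case (i) uses this classical idea, with a fractional derivative as the filter. The convexity inequality it needs is of the type in Córdoba & Córdoba (2003).

To remove the dependence on the activation, we control the trajectory by a bounded functional of sublevel sets. That device goes back to work on descent curves (Manselli & Pucci, 1991). To our knowledge, the exact threshold for (1), the uniform estimate, and the lower bounds are new.

## 3 Stability Analysis of Monotone Recurrent Units

A *monotone activation* is a map $\sigma(z)=(\sigma_1(z_1),\dots,\sigma_N(z_N))$ in which each $\sigma_i:\mathbb R\to\mathbb R$ is nondecreasing. Jumps are filled in by setting $\sigma[z]=\prod_i[\sigma_i(z_i-),\sigma_i(z_i+)]$. A solution of (1) is a locally absolutely continuous function with $\dot h\in Ah+\sigma[Wh+Ux+b]$ almost everywhere. For continuous $\sigma$ this is the usual notion. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

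**Definition 1.** The *angle* $\angle X$ of a real square matrix $X$ is the smallest $\theta\in[0,\pi]$ such that $|\arg\xi^*X\xi|\le\theta$ for all complex vectors $\xi$ with $\xi^*X\xi\ne0$.

The angle is unchanged by transposition, inversion, and real congruence. If $X^{\rm sym}\succ0$, then

$$\tan\angle X=\big\|(X^{\rm sym})^{-1/2}X^{\rm skew}(X^{\rm sym})^{-1/2}\big\|.\tag{2}$$

**Theorem 1.** *Let $W^{\rm sym}\prec0$ and $a>0$, and suppose that one of the following holds:*

- *(i) $\angle(-W)+\angle\big(W^T(A+aI)\big)\le\pi/2$;*
- *(ii) $A$ is diagonal, with diagonal entries at most $-a$;*
- *(iii) $WAW^{-1}$ is diagonal, with diagonal entries at most $-a$.*

*Put $\kappa=\|W\|/\sigma_{\min}(W^{\rm sym})$. There is a constant $K$, depending only on $\kappa$ and $\|A\|/a$, such that the following holds for every monotone activation and all $U,b$.*

*Each constant input $x$ has a unique equilibrium $h^*(x)$. For every Lipschitz input $x(t)$, every solution extends to all $t\ge0$ and satisfies*

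$$|h(t)-h^*(x(t))|\le C\left(e^{-at/2}\,|h(0)-h^*(x(0))|+\frac{\operatorname{ess\,sup}|U\dot x|}{a\|W\|}\right),\qquad C=Ke^{18\kappa N}.\tag{3}$$

*If $\sigma$ is $M$-Lipschitz, then (3) also holds with the width-independent constant $C=K\sqrt{1+M\|W\|/a}$.*

For a constant input, (3) is global exponential stability. For a moving input, it says that the state follows the moving equilibrium with an error proportional to the speed of the input, however steep the activation is. We call $a$ the *leak rate*.

Cases (ii) and (iii) are the firing-rate and Hopfield networks. Case (i) allows dense matrices, and includes $A=-aI$ with any $W^{\rm sym}\prec0$. A positive diagonal matrix $\Lambda$ can be absorbed into the activation, so it is enough to verify the hypotheses with $\Lambda W$ in place of $W$.

By (2), the angle is continuous on matrices with positive definite symmetric part. Taking $a$ small therefore gives the corrected form of (b).

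**Corollary 1.** *If $W^{\rm sym}\prec0$, $(W^TA)^{\rm sym}\succ0$, and*

$$\angle(-W)+\angle(W^TA)<\pi/2,\tag{4}$$

*then the conclusions of Theorem 1 hold for some $a>0$.*

Theorem 1 is proved in Appendix A.1 in two steps. The first gives exponential decay in terms of an initial energy, which depends on the activation. The second shows that an arbitrarily large initial energy is shed in bounded time, during which the state grows by at most a fixed factor.

## 4 Symmetric and Skew Parts of the Hidden-to-Hidden Matrices

Condition (i) shares a budget of skewness between two matrices, and it can be built into the weights. Choose $\theta\in(0,\pi/2)$, an invertible $P$, any $Q$, and skew-symmetric $S_1,S_2$ of norm at most one. Then (i) holds for

$$W=-P^T(I+\tan\theta\,S_1)P,\qquad A=W^{-T}Q^T(I+\cot\theta\,S_2)Q-aI.$$

Case (b) of Erichson et al. only forces *each* angle in (4) to be below $\pi/2$. Their proof evaluates the least eigenvalue of a complex Hermitian matrix on real vectors, which discards a term containing $W-W^T$. That step is valid for symmetric $W$, where (4) is automatic.

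In general the conclusion fails. Consider

$$A=\begin{pmatrix}-1&3&3\\-3&-1&0\\-3&0&-1\end{pmatrix},\qquad W=30\begin{pmatrix}-1&1&0\\-1&-1&0\\1&0&-1\end{pmatrix}.$$

Here $A^{\rm sym}=-I$, $W^{\rm sym}\prec0$, and

$$A^TW+W^TA=30\begin{pmatrix}2&0&-1\\0&8&3\\-1&3&2\end{pmatrix}\succ0.$$

Yet $A+\operatorname{diag}(0,0,1)W$ has characteristic polynomial $s^3+33s^2-9s+229$. The negative coefficient forces a root with positive real part. By Lemma 3 in the appendix, some bias gives the tanh unit an unstable equilibrium. The same happens for every pair of angles beyond the threshold.

**Theorem 2.** *Let $N\ge3$, and let $\alpha,\beta\in(0,\pi/2)$ satisfy $\alpha+\beta>\pi/2$. There exist $A,W,b$ with*

$$A^{\rm sym}\prec0,\quad W^{\rm sym}\prec0,\quad (W^TA)^{\rm sym}\succ0,\quad \angle(-W)=\alpha,\quad \angle(W^TA)=\beta,$$

*for which (1), with $\sigma=\tanh$ and $x=0$, has an unstable equilibrium. The same is true with the last condition replaced by $\angle(W^T(A+aI))=\beta$ for some $a>0$.*

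Three neurons are needed for such an example. For $N=2$, hypothesis (b) and $A^{\rm sym}\prec0$ give every Jacobian $A+HW=(AW^{-1}+H)W$, with $H\succeq0$ diagonal, a negative trace and a positive determinant.

One can also repair (b) by restricting the gain instead of the angles. Sufficiency is then elementary, and the point of the next statement is that its constant is exact.

**Proposition 1.** *Let $\sigma$ be monotone and $M$-Lipschitz with $M>0$, and let $A^{\rm sym},W^{\rm sym}\prec0$. If $M\|W\|\le2\sigma_{\min}(A^{\rm sym})$, then any two solutions with the same input approach each other exponentially. The factor $2$ cannot be increased, even for $\sigma=\tanh$ and $(W^TA)^{\rm sym}\succ0$.*

Both results are proved in Appendix A.2.

## 5 Optimality of the Rate and the Constant

Take $A=-I$ and $W^{\rm sym}\prec0$, so that all three cases of Theorem 1 hold with $a=1$. Every linearization then decays at rate at least $1$, and for $W=-I$ there is no overshoot at any width. One might therefore suspect that the rate $a/2$ and the exponential constant in (3) are artifacts of the proof. Neither is.

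**Theorem 3.** *Let $A=-I$ and $Ux+b=0$.*

1. *For every $\lambda>1/2$, there are a $2\times2$ matrix $W$ with $W^{\rm sym}\prec0$, a Lipschitz monotone activation with $\sigma(0)=0$, and a solution such that $\sup_te^{\lambda t}|h(t)|=\infty$.*
2. *For every $\varepsilon>0$, there is $c>0$ with the following property. For all large $N$, there are a matrix $W$ with $W^{\rm sym}=-I$ and $\|W^{\rm skew}\|\le\varepsilon$, a Lipschitz monotone activation with $\sigma(0)=0$, and a solution such that $|h(1)|\ge e^{cN}|h(0)|>0$.*

The proof is in Appendix A.3. It uses different activations in different neurons, but this is inessential. The trajectories are bounded, so translates of the relevant pieces of the $\sigma_i$ can be joined into one nondecreasing Lipschitz function. The bias then selects the piece that each neuron uses.

## 6 Conclusion

For strong monotone feedback in (1), definiteness of $-W$ and $W^TA$ does not ensure stability. A bound of $\pi/2$ on the sum of their angles does, and it yields an estimate that is independent of the activation. The threshold, the rate, and the exponential dependence on width are each best possible.

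These are worst-case statements, and an individual pair $(A,W)$ may be stable beyond the threshold. We have not settled equality in (4) when no leak is available, nor the best dependence of the exponent in $C$ on $\kappa$.

## References

- C. Chen, D. Zhao, W. Chen, S. Z. Khong, and L. Qiu. Phase of nonlinear systems. arXiv:2012.00692, 2020.
- Y.-S. Cho and K. S. Narendra. An off-axis circle criterion for the stability of feedback systems with a monotonic nonlinearity. *IEEE Trans. Automat. Control*, 13, 1968.
- A. Córdoba and D. Córdoba. A pointwise estimate for fractionary derivatives with applications to partial differential equations. *PNAS*, 100, 2003.
- A. Davydov, A. V. Proskurnikov, and F. Bullo. Non-Euclidean contraction analysis of continuous-time neural networks. *IEEE Trans. Automat. Control*, 70, 2025.
- N. B. Erichson, O. Azencot, A. Queiruga, L. Hodgkinson, and M. W. Mahoney. Lipschitz recurrent neural networks. *ICLR*, 2021. arXiv:2006.12070.
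- A. F. Filippov. *Differential Equations with Discontinuous Righthand Sides*. Kluwer, 1988.
- M. Forti and P. Nistri. Global convergence of neural networks with discontinuous neuron activations. *IEEE Trans. Circuits Syst. I*, 50, 2003.
- M. Forti and A. Tesi. New conditions for global stability of neural networks with application to linear and quadratic programming problems. *IEEE Trans. Circuits Syst. I*, 42, 1995.
- A. Gokhale, A. V. Proskurnikov, Y. Kawano, and F. Bullo. Contracting neural networks: sharp LMI conditions with applications to integral control and deep learning. arXiv:2604.00119, 2026.
- X.-B. Liang and J. Wang. An additive diagonal-stability condition for absolute exponential stability of a general class of neural networks. *IEEE Trans. Circuits Syst. I*, 48, 2001.
- P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geom. Dedicata*, 38, 1991.
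- W. Retnaraj, S. Betteti, F. Bullo, and J. Cortés. Global stability certificates for asymmetric firing-rate networks. arXiv:2612.15707, 2026.
- G. Zames and P. L. Falb. Stability conditions for systems with monotone and slope-restricted nonlinearities. *SIAM J. Control*, 6, 1968.

## A Proofs

### A.1 Proof of Theorem 1

**Normalization.** Rescale time by $a$, divide $W,U,b$ by $\|W\|$, and replace $\sigma(s)$ by $\sigma(\|W\|s)/a$. We may then assume $a=\|W\|=1$. The Lipschitz constant, if there is one, becomes $M\|W\|/a$, and the last term in (3) becomes $\nu=\operatorname{ess\,sup}|U\dot x|$. Below, $K$ denotes constants that depend only on $\kappa$ and $\|A\|$.

Set

$$B=-W^{-1},\qquad G_1=(A+I)W^{-1},\qquad G=AW^{-1}=B+G_1.$$

Then $W^{\rm sym}\preceq-I/\kappa$, $\|B\|\le\kappa$, and $B^{\rm sym}\succeq I/\kappa$. Also $\angle B=\angle(-W)$ and, by congruence, $\angle G_1=\angle(W^T(A+I))$. Let $D=-A$ in case (ii) and $D=-WAW^{-1}$ in case (iii). In both cases $D\succeq I$ and $\|D\|\le K$.

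**Equilibria.** With $c=Ux+b$ and $\zeta=Wh+c$, the equilibrium condition is $0\in G(\zeta-c)+\sigma[\zeta]$. Take $\Lambda=I$, $D^{-1}$, $D$ in the three cases. Then $\Lambda G$ equals $B+G_1$, $B$, $DBD$ respectively, so $(\Lambda G)^{\rm sym}\succeq I/\kappa$.

For $\eta>0$, the map $(I+\eta\Lambda\sigma[\cdot])^{-1}$ is everywhere defined and 1-Lipschitz. Hence

$$\zeta\mapsto(I+\eta\Lambda\sigma[\cdot])^{-1}\big(\zeta-\eta\Lambda G(\zeta-c)\big)$$

is a contraction for small $\eta$. Its fixed point $\zeta^*(x)$ gives the unique equilibrium. For two inputs, monotonicity yields $\langle\Lambda G(\Delta\zeta-\Delta c),\Delta\zeta\rangle\le0$, and so

$$|\zeta^*(x)-\zeta^*(x')|\le K|U(x-x')|.\tag{5}$$

**Centering.** Fix the time $T$ at which (3) is to be proved, and hold the input constant after $T$. Subtract $h^*=h^*(x(T))$ from the state, and replace $\sigma(z)$ by $\sigma(\zeta^*(x(T))+z)+Ah^*$. The system becomes

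$$\dot h=Ah+v,\qquad v\in\sigma[z],\qquad z=Wh+u,\qquad 0\in\sigma[0],$$

where $u(t)=U(x(t)-x(T))$. The function $\varphi=|u|+|\dot u|$ vanishes after $T$ and is at most $\nu(1+T-t)$ before $T$. With $L=1+\kappa\|A\|$, we have

$$\dot z=Wv+r,\qquad r=WAW^{-1}(z-u)+\dot u,\qquad |r|\le L(|z|+\varphi).\tag{6}$$

Let $\Phi_i(s)=\int_0^s\sigma_i$ and $\Phi(z)=\sum_i\Phi_i(z_i)$, and define the energy $E(t)=\Phi(z(t))$. The function $\Phi$ is convex and nonnegative, $\Phi(0)=0$, and $v$ is a subgradient at $z$. Therefore, almost everywhere,

$$\langle v,z\rangle\ge E,\qquad \dot E=\langle v,\dot z\rangle,\qquad \Phi(\theta z)\le\theta\Phi(z)\quad(0\le\theta\le1).\tag{7}$$

These relations also hold coordinatewise. The chain rule holds because $s\mapsto\Phi(z(s))-\langle v(t),z(s)\rangle$ is minimized at $s=t$.

The right-hand side of the inclusion is upper semicontinuous with nonempty compact convex values. So solutions exist locally and continue while they stay bounded (Filippov, 1988, §7). They are locally Lipschitz. By (6) and (7), $\frac d{dt}(E+|z|^2)\le K(|z|^2+\varphi^2)$, so they are global.

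**Lemma 1.** *Let $t_0\ge0$ and $\mathcal E^2=|z(t_0)|^2+E(t_0)+\int_{t_0}^\infty e^{t-t_0}\varphi^2\,dt$. Then $|z(\tau)|\le K\mathcal Ee^{-(\tau-t_0)/2}$ for all $\tau\ge t_0$.*

*Proof.* Shift time so that $t_0=0$, and write $z_0=z(0)$.

**Case (i).** Put $w=e^tz$, $p=w-z_0$, $F=e^tE$, and $\|g\|_\tau^2=\int_0^\tau e^{-t}|g|^2\,dt$. Multiplying (6) by $B$ gives

$$v=f-e^{-t}\big(B\dot p+G_1p+G_1z_0\big),\qquad f=Gu+B\dot u.\tag{8}$$

By Cauchy–Schwarz, $\big|\int_0^\tau\langle f,g\rangle\,dt\big|\le K\mathcal E\|g\|_\tau$ for every $g$.

*Step 1: a bound on the derivative.* By (7), $\dot F\le e^t\langle v,z+\dot z\rangle=\langle v,\dot p\rangle$. Integrating and using (8),

$$-\mathcal E^2\le-\kappa^{-1}\|\dot p\|_\tau^2+K(\mathcal E+\|p\|_\tau)\|\dot p\|_\tau.$$

Hence

$$\|\dot p\|_\tau\le K(\mathcal E+\|p\|_\tau).\tag{9}$$

*Step 2: a fractional convexity inequality.* Let $\alpha=\angle(-W)$ and $\gamma=2\alpha/\pi$. Since $\cos\alpha\ge1/\kappa$, we have $1-\gamma\ge2/(\pi\kappa)$. Define

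$$k(t)=\frac{t^{-\gamma}}{\Gamma(1-\gamma)},\qquad j(t)=\int_0^\infty k(t+s)e^{-s}\,ds\in[0,1],\qquad q=k*\dot p,$$

where $*$ is convolution on $[0,t]$. We claim that

$$\int_0^\tau\langle v,q+jz_0\rangle\,dt\ge-E(0).\tag{10}$$

If $\gamma=0$, then $q+jz_0=w$, and (10) follows from (7).

Suppose $\gamma>0$. Extend $z$ by $z_0$ to negative times, which also extends $w$ and $F$. For $g=w$ or $g=F$, integration by parts gives

$$\partial^\gamma g(t):=(k*\dot g)(t)+j(t)g(0)=\int_0^\infty\big(g(t)-g(t-s)\big)\big(-k'(s)\big)\,ds.$$

By the subgradient inequality and (7),

$$\langle v(t),w(t)-w(t-s)\rangle\ge e^t\big(\Phi(z(t))-\Phi(e^{-s}z(t-s))\big)\ge F(t)-F(t-s).$$

Since $-k'\ge0$, it follows that $\langle v,q+jz_0\rangle=\langle v,\partial^\gamma w\rangle\ge\partial^\gamma F$. Moreover,

$$\int_0^\tau\partial^\gamma F\,dt=(k*F)(\tau)-E(0)\int_0^\tau(k-j)\,dt.$$

The first term is nonnegative, and

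$$\int_0^\tau(k-j)\,dt=\int_0^\infty e^{-s}\Big(\int_0^sk-\int_\tau^{\tau+s}k\Big)ds\le\int_0^\infty e^{-s}k(s)\,ds=1.$$

This proves (10).

The Laplace transform of $k$ is $s^{\gamma-1}$, so Young's inequality gives $\|q\|_\tau\le2\|\dot p\|_\tau$. Insert (8) into (10), and bound every term containing $f$ or $z_0$ by Cauchy–Schwarz and (9). We obtain

$$I_1+I_2\le K\mathcal E(\mathcal E+\|p\|_\tau),\tag{11}$$

where

$$I_1=\int_0^\tau e^{-t}\langle B\dot p,q\rangle\,dt,\qquad I_2=\int_0^\tau e^{-t}\langle G_1p,q\rangle\,dt.$$

*Step 3: the angles.* Hats denote Laplace transforms on the line $s=\frac12+i\omega$.

Let $g=q\mathbf 1_{[0,\tau]}$. On $[0,\tau]$, the function $p$ is obtained from $g$ by the causal filter with transform $s^{-\gamma}$. By Plancherel's theorem,

$$I_2=\frac1{2\pi}\int\operatorname{Re}\big(s^{-\gamma}\,\hat g^*G_1\hat g\big)\,d\omega\ge0,$$

because $|\arg s^{-\gamma}|\le\alpha$ and $\alpha+\angle G_1\le\pi/2$.

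Now let $g=\dot p\mathbf 1_{[0,\tau]}$. Then

$$I_1=\frac1{2\pi}\int\operatorname{Re}\big(\bar s^{\,\gamma-1}\,\hat g^*B\hat g\big)\,d\omega.$$

Put $\vartheta=\pi/2-|\arg s|$, so that $\sin\vartheta=1/(2|s|)$. The argument of the expression in parentheses has absolute value at most

$$\alpha+(1-\gamma)(\pi/2-\vartheta)=\pi/2-(1-\gamma)\vartheta.$$

Its cosine is thus at least $\sin((1-\gamma)\vartheta)\ge(1-\gamma)/(2|s|)$. Since $|\hat g^*B\hat g|\ge|\hat g|^2/\kappa$ and $|s|^\gamma\ge\frac12$, the integrand is at least $\frac{1-\gamma}{4\kappa}|\hat g/s|^2$. But $\hat g/s$ is the transform of $t\mapsto p(\min\{t,\tau\})$. Hence

$$I_1\ge\frac{Y^2}{2\pi\kappa^2},\qquad Y^2:=\|p\|_\tau^2+e^{-\tau}|p(\tau)|^2.$$

Now (11) gives $Y^2\le K\mathcal E(\mathcal E+Y)$, so $Y\le K\mathcal E$. Finally, $|z(\tau)|\le e^{-\tau/2}Y+e^{-\tau}|z_0|$.

**Case (ii).** Let $d_i\ge1$ be the diagonal entries of $D$. Define $V=\sum_iV_i$ by

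$$V_i(t)=e^{-d_it}\Phi_i(z_i(t))+\int_0^td_ie^{-d_i(t-s)}\Big[\Phi_i(z_i(t))-\Phi_i(z_i(s))-v_i(s)\big(z_i(t)-z_i(s)\big)\Big]ds.$$

By convexity $V_i\ge0$, and $V(0)=E(0)$. Differentiation gives $\dot V_i=-d_iV_i+g_i\dot z_i$, where

$$g=v-\int_0^tDe^{-D(t-s)}v(s)\,ds=\dot h+De^{-Dt}h(0).$$

Thus $\dot z=Wg+r_1$, with $r_1=\dot u-WDe^{-Dt}h(0)$. We have $|u(0)|\le\int_0^\infty|\dot u|\le\mathcal E$. So $|h(0)|\le K\mathcal E$ and $\int_0^\infty e^t|r_1|^2\le K\mathcal E^2$.

Integrating

$$\frac d{dt}(e^tV)\le e^t\langle g,\dot z\rangle\le e^t\Big(-\frac{|g|^2}{2\kappa}+\frac\kappa2|r_1|^2\Big)$$

shows that $\int_0^\infty e^t|g|^2\le K\mathcal E^2$, and hence that $\int_0^\infty e^t|\dot z|^2\le K\mathcal E^2$. So $z$ has a limit $z_\infty$, and $|z(\tau)-z_\infty|\le K\mathcal Ee^{-\tau/2}$.

Along a sequence of times tending to infinity, the inclusion holds and $\dot h\to0$. The graph of $\sigma[\cdot]$ is closed, so the limit is an equilibrium. By uniqueness, $z_\infty=0$.

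**Case (iii).** Here $\dot z=-Dz+Wv+Du+\dot u$. By (7),

$$\dot E\le-E-\frac{|v|^2}{2\kappa}+K\varphi^2,$$

so $\int_0^\infty e^t|v|^2\le K\mathcal E^2$. Variation of constants and Cauchy–Schwarz give

$$|z(\tau)|\le e^{-\tau}|z_0|+K\int_0^\tau e^{t-\tau}(|v|+\varphi)\,dt\le K\mathcal Ee^{-\tau/2}.\qquad\square$$

The activation enters Lemma 1 only through $E(t_0)$. The next lemma removes this dependence.

**Lemma 2.** *Let $R(t)=\operatorname{ess\,sup}\varphi+\max_{0\le s\le t}|z(s)|$. There is $t_0\in[0,1]$ such that*

$$E(t_0)\le2\kappa LR(t_0)^2\qquad\text{and}\qquad R(t_0)\le e^{18\kappa N}R(0).$$

*Proof.* Let $t_0\in[0,\infty]$ be the first time at which $E\le2\kappa LR^2$. We may assume $t_0>0$.

On $[0,t_0)$ we have $|v|R\ge E>2\kappa LR^2>0$. So (6) gives $|r|\le LR\le|v|/(2\kappa)$, and therefore

$$-\dot E\ge\frac{|v|^2}{2\kappa},\qquad 0\le\dot R\le|\dot z|\le\frac32|v|.\tag{12}$$

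It follows that

$$\frac d{dt}\frac{R^2}E\ge\frac{R^2|v|^2}{2\kappa E^2}\ge\frac1{2\kappa}.$$

Since $R^2/E<1/(2\kappa L)$ on $[0,t_0)$, we get $t_0\le1/L\le1$.

To bound $R$, consider

$$\Psi(t)=\sum_{i=1}^N\int_{-1}^1\min\Big\{1,\sqrt{\Phi_i(R(t)\xi)/E(t)}\Big\}\,d\xi\in[0,2N].$$

Each integrand is nondecreasing in $t$, because $R$ is nondecreasing and $E$ is decreasing.

We bound the forward difference quotients of $\Psi$ from below. Hold $R$ fixed, and keep only those $\xi$ lying strictly between $0$ and $z_i/R$. For these, $\Phi_i(R\xi)<E$ by (7). Fatou's lemma gives, almost everywhere,

$$\dot\Psi\ge\frac{-\dot E}{2RE^{3/2}}\sum_im_i,\qquad m_i=\Big|\int_0^{z_i}\sqrt{\Phi_i(s)}\,ds\Big|.\tag{13}$$

Strictly between $0$ and $z_i$ we have $|\sigma_i|\le|v_i|$, so $\Phi_i(z_i)^{3/2}\le\frac32|v_i|m_i$. Hölder's inequality with exponents $3$ and $3/2$ yields

$$E\le\sum_i\Big(\frac32|v_i|m_i\Big)^{2/3}\le\Big(\frac32|v|\sum_im_i\Big)^{2/3}.$$

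Combining this with (12) and (13),

$$\dot\Psi\ge\frac{-\dot E}{3R|v|}\ge\frac{|v|}{6\kappa R}\ge\frac{\dot R}{9\kappa R}.$$

Since $\Psi$ is nondecreasing, $\int_0^{t_0}\dot\Psi\le2N$. Hence $\log(R(t_0)/R(0))\le18\kappa N$. $\square$

*Proof of Theorem 1.* Let $\Delta=|h(0)-h^*(x(0))|$, in the coordinates before centering. By (5), $|z(0)|\le\Delta+K\nu T$. Thus $R(0)\le\Delta+K\nu(1+T)$. Also,

$$e^{-T}\int_0^\infty e^t\varphi^2\,dt\le\nu^2\int_0^\infty e^{-s}(1+s)^2\,ds=5\nu^2.$$

Take $t_0$ from Lemma 2. If $T\le t_0$, then $|z(T)|\le R(t_0)$. Otherwise, apply Lemma 1 from time $t_0$. In both cases,

$$|z(T)|\le K\big(e^{-T/2}R(t_0)+\nu\big)\le Ke^{18\kappa N}\big(e^{-T/2}\Delta+\nu\big).$$

The left-hand side of (3) at time $T$ is at most $\kappa|z(T)|$, so (3) follows.

If $\sigma$ is $M$-Lipschitz, then $E(0)\le M|z(0)|^2/2$. Lemma 1 with $t_0=0$ gives the same estimate with the constant $K\sqrt{1+M}$. Undoing the normalization completes the proof. $\square$

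### A.2 Proofs of Theorem 2 and Proposition 1

Call a matrix *unstable* if it has an eigenvalue with positive real part. Let $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$.

**Lemma 3.** *Suppose that $A$ is invertible and that $A+HW$ is unstable for a diagonal $H$ with entries in $[0,1]$. Then, for some $b$, the tanh unit with $x=0$ has an unstable equilibrium.*

*Proof.* Instability is an open condition, so we may assume $H_{ii}\in(0,1]$. Choose $\zeta$ with $\tanh'(\zeta_i)=H_{ii}$, and set $h^*=-A^{-1}\tanh\zeta$ and $b=\zeta-Wh^*$. Then $h^*$ is an equilibrium with Jacobian $A+HW$. $\square$

*Proof of Theorem 2.* It suffices to treat $N=3$, since we can append decoupled neurons with $A=W=-1$. For $\delta,c>0$, set

$$B=\begin{pmatrix}e^{\alpha J}&0\\0&\delta\end{pmatrix},\qquad G_c=P^T\begin{pmatrix}e^{-\beta J}&0\\0&c\end{pmatrix}P,\qquad P=\begin{pmatrix}I_2&e_1\\0&1\end{pmatrix}.$$

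The matrices $B$ and $G_c$ have positive definite symmetric parts, and angles $\alpha$ and $\beta$. Expansion along the last row and column gives

$$\det(sB+G_c)=(\delta s+c)\big(s^2+2s\cos(\alpha+\beta)+1\big)+s^2\cos\beta+s\cos\alpha.$$

As $\delta\to0$, the coefficient of $s^2$ tends to $c+\cos\beta$, and that of $s$ tends to $\cos\alpha+2c\cos(\alpha+\beta)$. Since $\cos(\alpha+\beta)<0$, we can choose $0<c_0<c_1$ so that the latter limit is positive at $c_0$ and negative at $c_1$.

Fix a small $\delta$. By the Routh–Hurwitz test, all roots for $c_0$ have negative real part. The cubic for $c_1$ has a negative coefficient, and hence a root with positive real part.

Let $W_0=-B^{-1}$, $A_0=G_{c_0}W_0$, and $H_0=(c_1-c_0)e_3e_3^T$. Then $A_0$ is Hurwitz, while $A_0+H_0W_0=G_{c_1}W_0$ is unstable.

By Lyapunov's theorem, there is an invertible $S$ with $(SA_0S^{-1})^{\rm sym}\prec0$. Multiplying $S$ on the left by a nonzero multiple of an orthogonal matrix preserves this property, so we can also arrange that $SH_0S^T=e_3e_3^T$. Put

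$$A=SA_0S^{-1},\qquad W=S^{-T}W_0S^{-1}.$$

Then $-W$ is congruent to $B^{-1}$ and $W^TA$ is congruent to $G_{c_0}$, so all the stated conditions hold. The matrix $A+e_3e_3^TW=S(A_0+H_0W_0)S^{-1}$ is unstable, and Lemma 3 applies.

For the last assertion, replace $A$ by $A-aI$ with $a$ small. $\square$

*Proof of Proposition 1.* The difference $d$ of two solutions satisfies $\dot d=(A+H(t)W)d$, where $H(t)$ is diagonal and $\|H(t)-\frac M2I\|\le\frac M2$. Hence

$$\langle d,\dot d\rangle\le\Big(-\sigma_{\min}(A^{\rm sym})-\frac M2\sigma_{\min}(W^{\rm sym})+\frac M2\|W\|\Big)|d|^2,$$

and the coefficient is negative.

For sharpness, fix $g>2$ and set

$$A=-I_4+\omega\begin{pmatrix}0&J\\J&0\end{pmatrix},\qquad W_0=g\begin{pmatrix}0&I_2\\-I_2&0\end{pmatrix},\qquad H=\begin{pmatrix}I_2&0\\0&0\end{pmatrix}.$$

Then $A^{\rm sym}=-I$, and both $W_0$ and $W_0^TA$ are skew-symmetric. The eigenvalues of $A+HW_0$ are $-1\pm\sqrt{-\omega^2\pm ig\omega}$. Their largest real part tends to $g/2-1>0$ as $\omega\to\infty$.

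Fix a large $\omega$ and let $W=W_0+\delta A$. Then $W^{\rm sym}=-\delta I$ and $(W^TA)^{\rm sym}=\delta A^TA\succ0$. For small $\delta>0$, the matrix $A+HW$ is still unstable and $\|W\|$ is arbitrarily close to $g$. Apply Lemma 3. $\square$

### A.3 Proof of Theorem 3

In both parts, $z=Wh$ satisfies $\dot z=-z+W\sigma(z)$.

*Part 1.* Let $0<\rho\le1/10$ and $W=J-\rho I$. Define $f_0$ on $[0,\infty)$ by $f_0(0)=0$ and

$$f_0=\rho^{4k}\quad\text{on }[\rho^{4k+2},\rho^{4k-1}],\qquad k\in\mathbb Z,$$

with affine interpolation in between. This function is nondecreasing and Lipschitz. Put $f_n(s)=\rho^nf_0(\rho^{-n}s)$, so that $f_{n+4}=f_n$. For $s\ge0$, set

$$\sigma_1(s)=f_0(s),\qquad\sigma_2(s)=f_1(s),\qquad\sigma_1(-s)=-f_2(s),\qquad\sigma_2(-s)=-f_3(s).$$

In the quadrant spanned by $J^ne_1$ and $J^{n+1}e_1$, write $z=\rho^n(pJ^ne_1+qJ^{n+1}e_1)$. For every $n$, the equations become

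$$\dot p=-p-f_1(q)-\rho f_0(p),\qquad\dot q=-q+f_0(p)-\rho f_1(q).$$

Here $f_0=1$ on $[\rho^2,1/\rho]$ and $f_1=\rho$ on $[\rho^3,1]$.

Start with $q=0$ and $p\in[1/(2\rho),1/\rho]$. While $p>0$, we have $0\le q\le1$ and $-p-2\rho\le\dot p\le-p$. So $p$ reaches $\rho^2$ after a finite time $\tau$, and $e^{-\tau}\le6\rho^2$. Until then $\dot q\ge-q+1-\rho^2$, which gives

$$q(\tau)\ge(1-\rho^2)(1-6\rho^2)\ge0.9.$$

Afterwards $\dot q\ge-2$, and $\dot p\le-\rho$ as long as $q\ge1/2$. Hence $p$ reaches $0$ within a further time $\rho$, with $q\in[1/2,1]$. This is the starting condition for quadrant $n+1$.

By induction, there are times $t_n$ with $e^{-t_n}\le(6\rho^2)^n$ and $|z(t_n)|\ge\rho^{n-1}/2$. Given $\lambda>1/2$, choose $\rho$ so small that $(6\rho^2)^\lambda<\rho$. Then $e^{\lambda t_n}|z(t_n)|\to\infty$.

*Part 2.* Let $W_{kk}=-1$, and $W_{kj}=\varepsilon/(\pi(k-j))$ for $k\ne j$. Hilbert's inequality states that the matrix with off-diagonal entries $1/(k-j)$ and zero diagonal has norm at most $\pi$. So $\|W^{\rm skew}\|\le\varepsilon$.

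Take $\sigma_k(s)=\mu_k\max\{s,0\}$, with gains $\mu_k\ge0$ to be chosen, and $z(0)=\mathbf 1$. By homogeneity, $w=e^tz$ satisfies $\dot w=W\sigma(w)$. Thus

$$w=\mathbf 1+W\ell,\qquad\ell(t)=\int_0^t\sigma(w)\,ds,$$

and each $\ell_k$ is nondecreasing.

Choose $n$ with $\frac\varepsilon\pi\sum_{j=1}^n\frac1j\ge2$, and put $p_k=2^{(k-1)/n-1}$. Then

$$p_k<1+\sum_{j<k}W_{kj}p_j.\tag{14}$$

Indeed, $p_k<1$ for $k\le n$, while for $k>n$ the sum is at least $2p_{k-n}=p_k$.

We choose the gains one at a time. Suppose that, with $\mu_k=\dots=\mu_N=0$, there is a time $\tau$ at which $\ell_j(\tau)>p_j$ for all $j<k$. By continuous dependence on parameters, this remains true for a small $\mu_k>0$. If $\ell_k\le p_k$ for all time, then (14) gives

$$w_k(t)\ge1-p_k+\sum_{j<k}W_{kj}p_j>0\qquad(t\ge\tau).$$

This forces $\ell_k\to\infty$, a contradiction. So at some later time, $\ell_j>p_j$ for all $j\le k$.

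After $N$ steps, we have $\ell_N(\tau)>p_N$ at some time $\tau$. Multiplying all gains by $\tau$ makes this time equal to $1$. Since $\sigma_{\min}(W)\ge1$, we get $|w(1)|\ge p_N-\sqrt N$ and $|h(0)|\le\sqrt N$. Therefore

$$\frac{|h(1)|}{|h(0)|}\ge\frac{2^{(N-1)/n-1}-\sqrt N}{e(1+\varepsilon)\sqrt N}.$$

The integer $n$ depends only on $\varepsilon$, so the right-hand side grows exponentially in $N$. $\square$
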